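# A Short Proof of the Excess Risk Bounds for Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Yan, Yuan, Feng and Yan bounded the excess risk of lookahead with an SGD inner loop, showing how the outer learning rate $\alpha$ trades optimization error against generalization error. We give a short, self-contained proof of their main theorem, on convex problems. Both errors follow from one rule: for any convex potential, a step in a completed round counts with weight $\alpha$, and a step in the current round counts in full.

The printed generalization bound needs two corrections. It omits a step-size condition used in its proof, and it fails for very few rounds $T$. We give counterexamples for both. Under that condition we prove a bound for all parameters, optimal within a factor $\sqrt2$, which implies the printed inequality whenever $\alpha T\ge 1+\sqrt2$. The strongly convex results also receive short proofs, with smaller constants.

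## 1 Introduction

Given independent examples $\mathcal S=(z_1,\dots,z_n)$ from a distribution $\mathcal D$, a model $\theta\in\mathbb R^d$ is commonly fitted by solving

$$\min_\theta\ F_{\mathcal S}(\theta)\triangleq\frac1n\sum_{i=1}^n\ell(\theta;z_i).\tag{1}$$

Lookahead [1] attacks (1) in $T$ rounds. Each round takes $k$ SGD steps of size $\eta$ and keeps a fraction $\alpha$ of the resulting displacement. The headline result of Zhou et al. [2, Theorem 3] states that, on convex problems with $G$-Lipschitz losses, the averaged iterate has optimization, generalization and excess risk errors

$$\varepsilon_{\rm opt}\le\frac{\Delta}{2\alpha\eta kT}+\frac{\eta G^2}{2},\qquad \varepsilon_{\rm gen}\le\frac{\alpha\eta G^2kT}{n},\qquad \varepsilon_{\rm exc}\le\varepsilon_{\rm opt}+\varepsilon_{\rm gen}.\tag{2}$$

Here $\Delta$ is the initial mean squared distance to a minimizer.

Their proof passes through the outer loop three times. It expands a quadratic identity for the optimization error. It solves a stability recursion for the slow weights. It then expands the averaged iterate in gradients and solves a second stability recursion. Two lemmas are imported from [3].

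**Our Contributions.** First, we replace all three computations by one lemma with a four-sentence proof. What remains are two inequalities about a single SGD step. We never expand an iterate in gradients, and we import no stability result.

Second, we examine how much of (2) is true. The optimization bound holds as printed. The generalization bound is false if one omits the condition $\eta\le2/L$ on $L$-smooth losses, which the proof in [2] uses. Even with it, the bound is false when $\alpha(T+1)<1-1/k$. We recover it, constant included, when $\alpha T\ge1+\sqrt2$, and within a factor $\sqrt2$ for all parameters at which it can be true.

Finally, we shorten the strongly convex analysis of [2, Theorems 1 and 2]. Its nested estimates of products by exponentials and integrals become telescoping sums and one use of the AM–GM inequality.

## 2 Related Work

**Optimization Analysis of Lookahead.** Lookahead is a stochastic Krasnosel'skiĭ–Mann iteration; see Jiang et al. [4]. Applying convexity of a norm, or of its square, to such an update is standard, and parts of [2] and [5] do so. We use this step for an arbitrary convex potential and at every fast iterate, so that it is the only fact needed about the outer loop. Khaled et al. [6] bound the optimization error for general outer learning rates. Our one-step optimization inequality is the classical one [7], and telescoping with quadratic weights is familiar from [8].

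**Generalization Analysis.** The replace-one argument is due to Bousquet and Elisseeff [9]. The coupling of SGD runs through nonexpansive steps is due to Hardt et al. [3], and averaging their distance over the data follows Lei and Ying [10]. The closest work after [2] is Li and Lei [5]. They remove the Lipschitz assumption and obtain different, risk-dependent bounds, using additional self-bounding and second-moment estimates.

Linear losses are standard test cases for stability bounds [11]. The nonsmooth rate in Sec. 5 is known for SGD [12]. Our second counterexample adapts ideas of Amir et al. [13] and Vansover-Hager et al. [14].

## 3 Notations and Preliminaries

**Convexity, Lipschitz Continuity, and Smoothness.** A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex. It is $G$-Lipschitz if $|f(u)-f(v)|\le G\|u-v\|$, and $L$-smooth if $\nabla f$ is $L$-Lipschitz. For nonsmooth losses, $\nabla\ell$ is a fixed measurable choice of subgradient.

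We place convexity assumptions on each loss. This is equivalent to placing them on $F_{\mathcal S}$ for every dataset, as one sees from $\mathcal S=(z,\dots,z)$.

**Excess Risk Error Decomposition.** Let $F(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta;z)$, let $\theta^*_{\mathcal S}$ minimize $F_{\mathcal S}$, and put $\Delta=\mathbb E\|\theta_0-\theta^*_{\mathcal S}\|^2$. The initialization $\theta_0$ is independent of $\mathcal S$, and all expectations are assumed finite. As in [2], an output $\hat\theta$ has errors

$$\varepsilon_{\rm opt}=\mathbb E[F_{\mathcal S}(\hat\theta)-F_{\mathcal S}(\theta^*_{\mathcal S})],\quad \varepsilon_{\rm gen}=\mathbb E[F(\hat\theta)-F_{\mathcal S}(\hat\theta)],\quad \varepsilon_{\rm exc}=\mathbb E[F(\hat\theta)-F_{\mathcal S}(\theta^*_{\mathcal S})].$$

**Stability and Generalization.** Replace $z_i$ by an independent copy $z_i'$ and rerun the algorithm with the same internal randomness. The new output $\hat\theta^{[i]}$ has the law of $\hat\theta$ and is independent of $z_i$, so $\mathbb EF(\hat\theta)=\mathbb E\,\ell(\hat\theta^{[i]};z_i)$. For $G$-Lipschitz losses this gives

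$$|\varepsilon_{\rm gen}|=\Big|\frac1n\sum_i\mathbb E\big[\ell(\hat\theta^{[i]};z_i)-\ell(\hat\theta;z_i)\big]\Big|\le G\max_i\mathbb E\|\hat\theta-\hat\theta^{[i]}\|.\tag{3}$$

## 4 Excess Risk Analysis of Lookahead

We encode a minibatch as a random probability vector $p$ with $\mathbb Ep_i=1/n$, independent of the data and the past. This covers uniformly sampled batches of every size.

> **Algorithm 1: Lookahead with SGD**, with $\alpha\in(0,1]$. For $t=1,\dots,T$:
>
> 1. Set $v_0^{(t)}=\theta_{t-1}$.
> 2. For $\tau=0,\dots,k-1$, put $s=(t-1)k+\tau$, draw $p$, and set $v_{\tau+1}^{(t)}=v_\tau^{(t)}-\eta_s\sum_jp_j\nabla\ell(v_\tau^{(t)};z_j)$.
> 3. Set $\theta_t=(1-\alpha)\theta_{t-1}+\alpha v_k^{(t)}$.

Put $v_0^{(T+1)}=\theta_T$. Call an array of random vectors $x_\tau^{(t)}$ a *lookahead array* if $x_0^{(t+1)}=(1-\alpha)x_0^{(t)}+\alpha x_k^{(t)}$ for $1\le t\le T$. The fast weights form such an array. So do their differences from a fixed point or from another run. Write

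$$\bar x=\frac1{kT}\sum_{t=1}^T\sum_{\tau=0}^{k-1}x_\tau^{(t)},\qquad K=\alpha k(T-1)+k-1.$$

**Lemma 1.** *Let $x$ be a lookahead array, let $\Phi$ be convex, and put $a_\tau^{(t)}=\mathbb E\,\Phi(x_\tau^{(t)})$. Then*

$$a_0^{(t+1)}\le(1-\alpha)a_0^{(t)}+\alpha a_k^{(t)}.\tag{4}$$

*If $a_{\tau+1}^{(t)}\le a_\tau^{(t)}+c_\tau^{(t)}$ at every inner step, for real numbers $c_\tau^{(t)}$, then*

$$a_\tau^{(t)}\le a_0^{(1)}+\alpha\sum_{u<t}\sum_{j<k}c_j^{(u)}+\sum_{j<\tau}c_j^{(t)}.\tag{5}$$

*If moreover every $c_\tau^{(t)}$ equals $c$, then $\mathbb E\,\Phi(\bar x)\le a_0^{(1)}+cK/2$.*

The proof is in Appendix A.

### 4.1 Results on Convex Problems

The output here is $\hat\theta=\bar v$, as in [2]. The main theorem is proved in Appendix B.1.

**Theorem 1.** *Let each loss be convex and $G$-Lipschitz, and let $\eta_s=\eta>0$.*

*(1) The optimization error satisfies $\varepsilon_{\rm opt}\le\frac{\Delta}{2\alpha\eta kT}+\frac{\eta G^2}2$.*

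*(2) If each loss is also $L$-smooth and $\eta\le2/L$, then*

$$|\varepsilon_{\rm gen}|\le\frac{\eta G^2K}{\sqrt2\,n}.$$

*In particular, $|\varepsilon_{\rm gen}|\le\alpha\eta G^2kT/n$ whenever*

$$\alpha\big(1+(\sqrt2-1)T\big)\ge1-1/k.\tag{6}$$

*(3) The excess risk error satisfies $\varepsilon_{\rm exc}=\varepsilon_{\rm opt}+\varepsilon_{\rm gen}$.*

Condition (6) holds if $\alpha T\ge1+\sqrt2$, and it holds for every $T$ if $\alpha\ge1-1/k$. The network experiments in [2] use $k=5$ and $\alpha\in\{0.5,0.8\}$, for which it holds from the second round on. For long runs our constant improves on (2) by a factor tending to $\sqrt2$.

### 4.2 Results on Strongly Convex Problems

Here $\hat\theta=\theta_T$, and each loss is $\lambda$-strongly convex and $L$-smooth, with $\lambda>0$. Such a loss cannot be Lipschitz on all of $\mathbb R^d$. We therefore read the Lipschitz hypothesis as $\|\nabla\ell\|\le G$ on a fixed convex set containing all iterates. The proofs are in Appendices B.2–B.4.

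**Theorem 2.** *With the schedule $\eta_s=\frac{\lambda+L}{\lambda L(s+2)}$ of [2],*

$$\varepsilon_{\rm opt}\le\frac{L\Delta}2\Big(\frac2{T+2}\Big)^{2\alpha}+\frac{2\alpha LG^2}{\lambda^2k}\Big(\frac3{T+2}\Big)^{2\alpha}\sum_{t=1}^Tt^{2\alpha-2}.$$

**Theorem 3.** *For any positive schedule with $\eta_0\le1/\lambda$ and $\eta_s\le2/(\lambda+L)$ for $s\ge1$,*

$$|\varepsilon_{\rm gen}|\le\frac{2G^2}{\lambda n}\Big(1-\prod_{s<kT}(1-\lambda\eta_s)^\alpha\Big).$$

**Corollary 1.** *Use the schedule of Theorem 2 and put $M=(T+1)k+2$. Then*

$$\varepsilon_{\rm opt}\le2^{2\alpha-1}L\Delta\Big(\frac{k+2}M\Big)^{2\alpha}+\frac{LG^2}{\lambda^2}\cdot\begin{cases}\frac{8}{(1-2\alpha)M^{2\alpha}},&\alpha<\frac12,\\[2pt] \frac{8\log(Tk+2)}M,&\alpha=\frac12,\\[2pt] \frac{18}{(2\alpha-1)(Tk+2)},&\alpha>\frac12.\end{cases}$$

*If $L\le4\lambda$, then also $|\varepsilon_{\rm gen}|\le\frac{8G^2}{\lambda n}\frac{(Tk+1)^\alpha-1}{M^\alpha}$, and the sum of these bounds controls $\varepsilon_{\rm exc}$.*

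These are the bounds of [2, Theorems 1 and 2, Corollary 1], with smaller constants. The restriction $L\le4\lambda$ is not printed there. However, that proof invokes a contraction lemma requiring $\eta_s\le2/(\lambda+L)$, which for this schedule forces $L<4\lambda$ already at $s=1$. The next section shows that some restriction is needed.

## 5 Tightness and Necessity of the Conditions

The results of this section are proved in Appendix C. Nothing in Sec. 4 depends on them.

**Proposition 1.** *For all $n,k,T,\alpha,\eta,G$, some one-dimensional problem satisfying the hypotheses of Theorem 1(2) has $\varepsilon_{\rm gen}=\eta G^2K/(2n)$.*

Thus Theorem 1(2) is always optimal within a factor $\sqrt2$. The generalization bound in (2) fails when $K>2\alpha kT$, that is, when $\alpha(T+1)<1-1/k$. The case $T=1$ shows why: $\bar v$ then does not depend on $\alpha$ at all. The expansion of $\bar v$ in [2, Appendix D.4] attaches $\alpha$ to gradients of the current round, which have not yet been damped.

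**Proposition 2.** *Without a condition relating step size to smoothness, the generalization bounds of [2, Theorems 2 and 3] fail by an unbounded factor, even for smooth losses and $\alpha=1$.*

Under exactly the printed hypotheses of [2, Theorem 3], Lemma 1 gives the following substitute.

**Proposition 3.** *For convex $G$-Lipschitz losses and any constant $\eta>0$, the output $\bar v$ satisfies $|\varepsilon_{\rm gen}|\le\eta G^2\big(\frac K{\sqrt2\,n}+2\sqrt K\big)$.*

**Limitation Discussion.** When (6) fails but $\alpha(T+1)\ge1-1/k$, we obtain the generalization bound in (2) only up to a factor $\sqrt2$. We do not determine the best constant for these short runs. The Polyak-Łojasiewicz and stagewise results [2, Theorems 4–6] are not treated.

## 6 Conclusion

The convex excess risk bound for lookahead follows from one inequality for convex potentials, applied to a squared distance and to a distance. The same inequality identifies the contribution of the unfinished round, which the printed bound omits.

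## A Auxiliary Lemmas

*Proof of Lemma 1.* Convexity of $\Phi$ gives (4). Since $a_k^{(t)}\le a_0^{(t)}+\sum_{j<k}c_j^{(t)}$, it follows that $a_0^{(t+1)}\le a_0^{(t)}+\alpha\sum_{j<k}c_j^{(t)}$. Adding the completed rounds and the first $\tau$ steps of round $t$ gives (5). For constant $c$, the right side of (5) is $a_0^{(1)}+c(\alpha k(t-1)+\tau)$, whose average is $a_0^{(1)}+cK/2$, and Jensen's inequality finishes the proof. ∎

We include the following classical fact for completeness.

**Lemma 2.** *If $f$ is $\lambda$-strongly convex ($\lambda\ge0$) and $L$-smooth, and $0\le\eta\le2/(\lambda+L)$, then $I-\eta\nabla f$ is $(1-\lambda\eta)$-Lipschitz.*

*Proof.* For $f\in C^2$, the Jacobian is symmetric with spectrum in $[1-L\eta,1-\lambda\eta]$, and $L\eta-1\le1-\lambda\eta$. For general $f$, mollify and pass to the limit; mollification preserves $\lambda$ and $L$. ∎

## B Proofs of the Results in Sec. 4

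In a single inner step, $v$ and $v_+$ stand for $v_\tau^{(t)}$ and $v_{\tau+1}^{(t)}$, and likewise for other arrays.

### B.1 Proof of Theorem 1

**Step 1. Optimization error.** The minibatch gradient is unbiased and has norm at most $G$, so

$$\mathbb E\|v_+-\theta^*_{\mathcal S}\|^2\le\mathbb E\|v-\theta^*_{\mathcal S}\|^2-2\eta\,\mathbb E\langle\nabla F_{\mathcal S}(v),v-\theta^*_{\mathcal S}\rangle+\eta^2G^2.\tag{7}$$

By convexity, the expected inner product is at least $e_\tau^{(t)}=\mathbb E[F_{\mathcal S}(v_\tau^{(t)})-F_{\mathcal S}(\theta^*_{\mathcal S})]$. Apply (5) to $x=v-\theta^*_{\mathcal S}$ and $\Phi=\|\cdot\|^2$ at $(t,\tau)=(T+1,0)$, and then use Jensen's inequality:

$$0\le\Delta+\alpha\sum_{t,\tau}\big(\eta^2G^2-2\eta e_\tau^{(t)}\big)\le\Delta+\alpha kT\big(\eta^2G^2-2\eta\,\varepsilon_{\rm opt}\big).$$

This is part (1).

**Step 2. Generalization error.** Fix $i$ and let $v'$ be the run with $z_i'$ in place of $z_i$. Put

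$$g=\nabla\ell(v;z_i),\qquad g'=\nabla\ell(v';z_i'),\qquad U=I-\eta\sum_{j\ne i}p_j\nabla\ell(\cdot;z_j).$$

Then

$$v_+-v'_+=U(v)-U(v')-\eta p_i(g-g'),\tag{8}$$

and $U$ is nonexpansive by Lemma 2.

Condition on $\theta_0$, all minibatches and all $z_j$ with $j\ne i$. Then $g$ and $g'$ are the same function of $z_i$ and $z_i'$, respectively, so they are i.i.d. Under this conditioning, $\mathbb E\|g-g'\|^2=2\mathbb E\|g\|^2-2\|\mathbb Eg\|^2\le2G^2$. Since $\mathbb Ep_i=1/n$, we obtain

$$\mathbb E\|v_+-v'_+\|\le\mathbb E\|v-v'\|+\sqrt2\,\eta G/n.$$

Lemma 1 with $x=v-v'$ and $\Phi=\|\cdot\|$ gives $\mathbb E\|\bar v-\bar v'\|\le\eta GK/(\sqrt2\,n)$. Now (3) gives part (2), because (6) is a rearrangement of $K\le\sqrt2\,\alpha kT$.

**Step 3. Excess risk error.** Part (3) is immediate from the definitions. ∎

### B.2 Proof of Theorem 2

Let $a=\mathbb E\|v-\theta^*_{\mathcal S}\|^2$ and $C=4G^2/\lambda^2$. The inner product in (7) is now at least $\lambda\|v-\theta^*_{\mathcal S}\|^2$, and $1\le\lambda\eta_s(s+2)\le2$. Hence $a_+\le\frac s{s+2}a+\frac C{(s+2)^2}$, which implies

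$$(s+1)(s+2)\,a_+\le s(s+1)\,a+C.$$

Telescope over round $t$ and use $\frac{(t-1)k+1}{tk+1}\le\frac t{t+1}$ to get

$$a_k^{(t)}\le\frac{t-1}{t+1}\,a_0^{(t)}+\frac C{kt^2}.$$

Put $A_t=a_0^{(t+1)}$ and $q=2\alpha$. By (4) and Bernoulli's inequality $1-qy\le(1+y)^{-q}$,

$$A_t\le\Big(1-\frac q{t+1}\Big)A_{t-1}+\frac{\alpha C}{kt^2}\le\Big(\frac{t+1}{t+2}\Big)^qA_{t-1}+\frac{\alpha C}{kt^2}.$$

Multiply by $(t+2)^q$, use $t+2\le3t$ in the last term, and telescope:

$$(T+2)^qA_T\le2^q\Delta+\frac{3^q\alpha C}k\sum_{t=1}^Tt^{q-2}.$$

Smoothness gives $\varepsilon_{\rm opt}\le\frac L2A_T$. ∎

### B.3 Proof of Theorem 3

Take $v'$ as in B.1. The update maps of the two runs differ at $v'$ by at most $2\eta_sp_iG$. Lemma 2 therefore gives

$$\mathbb E\|v_+-v'_+\|\le(1-\lambda\eta_s)\,\mathbb E\|v-v'\|+2\eta_sG/n.$$

At $s=0$ the lemma is not needed, since $v=v'$.

Thus $b=\frac{2G}{\lambda n}-\mathbb E\|v-v'\|$ satisfies $b_+\ge(1-\lambda\eta_s)b$. Let $\rho_t\ge0$ be the product of the factors $1-\lambda\eta_s$ in round $t$. By (4), AM–GM and induction on $t$,

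$$b_0^{(t+1)}\ge(1-\alpha+\alpha\rho_t)\,b_0^{(t)}\ge\rho_t^\alpha\,b_0^{(t)}\ge0.$$

Hence $b_0^{(T+1)}\ge\frac{2G}{\lambda n}\prod_t\rho_t^\alpha$, and (3) concludes the proof. ∎

### B.4 Proof of Corollary 1

For the first term of Theorem 2, use $M\le(k+2)(T+2)$. For the second, put $q=2\alpha$ and $\Sigma=\sum_{t\le T}t^{q-2}$.

- If $q\le1$, then $q3^q\le3$ and $k(T+2)^q\ge(k(T+2))^q\ge\frac34M^q$. Also $\Sigma\le\frac2{1-q}$ for $q<1$, and $\Sigma\le2\log(Tk+2)$ for $q=1$.
- If $q>1$, then $q3^q\le18$, $\Sigma\le\frac{T^{q-1}}{q-1}$ and $k(T+2)\ge Tk+2$.

For generalization, apply Theorem 3 with the smaller convexity constant $\lambda'=\frac{\lambda L}{\lambda+L}\ge\frac\lambda2$. Here $\lambda'\eta_s=\frac1{s+2}$, and $\eta_s(\lambda'+L)=\frac{2+L/\lambda}{s+2}\le2$ for $s\ge1$. The product telescopes to $(Tk+1)^{-\alpha}$. Finally, use $M\le2(Tk+1)$. ∎

## C Proofs of the Results in Sec. 5

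### C.1 Proof of Proposition 1

Let $z$ be uniform on $\{\pm1\}$, $\theta_0=0$ and $\ell(\theta;z)=Gh(z\theta)$. Choose $h$ convex and 1-Lipschitz, with $h(u)=u$ for $u\ge-\eta GkT$ and $h$ constant far to the left. Let it bend slowly enough that $\ell$ is $(2/\eta)$-smooth. The flat part ensures that $F_{\mathcal S}$ has a minimizer.

All iterates lie in $[-\eta GkT,\eta GkT]$. On this interval $\ell=Gz\theta$ and $F-F_{\mathcal S}=-G\bar z\theta$, where $\bar z$ is the sample mean. Each inner step increases the expectation of the lookahead array $x=-G\bar zv$ by exactly

$$\eta G^2\,\mathbb E\Big[\bar z\sum_jp_jz_j\Big]=\frac{\eta G^2}n.$$

Lemma 1, applied with $\Phi(x)=x$ and with $\Phi(x)=-x$, gives $\varepsilon_{\rm gen}=\mathbb E\bar x=\eta G^2K/(2n)$. ∎

### C.2 Proof of Proposition 2

**Step 1. Construction.** Take $\alpha=k=1$, batches of size one, $\theta_0=0$, $m=\lceil n^{3/2}\rceil$ and $T=3m$. Let $z\in\{0,1\}^d$ have its first $m$ coordinates zero and the others independent fair bits. Call a coordinate *blank* if it vanishes in every training example.

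Let $\mathcal E$ be the event that at least $T$ coordinates are blank and every example is drawn in the first $m$ steps. For large $d$, $\mathbb P(\mathcal E^c)\le2ne^{-\sqrt n}$. Fix such a $d$, take $\epsilon>0$ small, and set

$$\ell(\theta;z)=\frac\lambda2\|\theta\|^2+\max\Big\{-1,\max_j(\theta[j]-\epsilon^2j)\Big\}+\epsilon\langle z,\theta\rangle+\big(\|z\odot\theta\|-\sqrt\epsilon\big)_+,$$

where $\odot$ is the coordinatewise product. The last three terms together are convex and 3-Lipschitz. We use two cases:

- **(a)** $\lambda=0$ and $\eta_s=1$, with output $\bar v$ and $G=3$.
- **(b)** $\lambda=1$ and $\eta_s=\frac{1+1/L}{s+2}$, where $L\ge2$, with output $\theta_T$. The iterates stay in the ball of radius 3, so $G=6$.

**Step 2. Trajectory.** Let $j_0<j_1<\cdots$ be the blank coordinates, $\mathbf e_j$ the standard basis vectors, and $z_{i_s}$ the example drawn at step $s$. We claim that on $\mathcal E$,

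$$\theta_{s+1}=(1-\lambda\eta_s)\theta_s-\eta_s(\mathbf e_{j_s}+\epsilon z_{i_s}).$$

Assume this for the earlier steps. The non-blank coordinates are then $O(\epsilon)$, so the last term of each training loss vanishes near $\theta_s$. Every coordinate is either untouched and zero, or at most $-c\epsilon$, with $c>0$ independent of $\epsilon$ and $L$. The maximum therefore selects the first untouched coordinate. For $s<m$ this is $s+1=j_s$. For $s\ge m$ all non-blank coordinates have been touched, so it is again $j_s$. This proves the claim.

The last three terms of the training losses are affine within distance $\epsilon^2/4$ of $\theta_0,\dots,\theta_{T-1}$. Mollifying these terms at a smaller scale makes the loss smooth and preserves the trajectories on $\mathcal E$. Any sufficiently large $L$ is then a smoothness constant.

**Step 3. Generalization error.** Let $\epsilon\to0$ and $L\to\infty$. On $\mathcal E$, Jensen's inequality gives

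$$F(\hat\theta)-F_{\mathcal S}(\hat\theta)=\mathbb E_z\|z\odot\hat\theta\|+o(1)\ge\|(\mathbb Ez)\odot\hat\theta\|+o(1).$$

The coordinates $j_m,\dots,j_{2m-1}$ of $\hat\theta$ have magnitude at least $1/3$ in case (a). In case (b) their magnitudes tend to $1/(T+1)$. The limiting gaps are thus at least $\sqrt m/6$ and $\sqrt m/(2T+2)$, respectively.

Off $\mathcal E$ we have $\|\hat\theta\|\le3T$, so that event contributes $O(Tne^{-\sqrt n})$ in absolute value. Hence $\varepsilon_{\rm gen}=\Omega(n^{3/4})$ in (a) and $\varepsilon_{\rm gen}=\Omega(n^{-3/4})$ in (b). The printed bounds are $O(n^{1/2})$ and $O(n^{-1})$. ∎

### C.3 Proof of Proposition 3

If $K=0$, the output is $\theta_0$ and $\varepsilon_{\rm gen}=0$. Otherwise put $r=\eta G\sqrt K$ and $\Phi(x)=\sqrt{r^2+\|x\|^2}$, which is convex and 1-Lipschitz.

In (8), monotonicity of subgradients gives $\|U(v)-U(v')\|^2\le\|v-v'\|^2+4\eta^2G^2$. Each inner step therefore increases $\mathbb E\,\Phi(v-v')$ by at most $c=2\eta^2G^2/r+\sqrt2\,\eta G/n$. Lemma 1 gives $\mathbb E\|\bar v-\bar v'\|\le r+cK/2$, and (3) concludes the proof. ∎
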